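# Sharp Memory Thresholds for High-Dimensional DBSCAN\* in Multi-Pass Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much memory density-based clustering needs in high-dimensional Euclidean space when the data is read in polylogarithmically many passes. The input has $n$ points, and the threshold $\mathit{minPts}=k$ is exact, with $2\le k\le n/4$. The output must lie between the DBSCAN\* clusterings at radii $\varepsilon$ and $c\varepsilon$, for a constant $c$. Nothing is assumed about the distribution of the data.

Up to polylogarithmic factors and the size of one point, identifying the core points takes memory $\Theta(n)$ for $c<\sqrt{2+\sqrt2}$, memory $\Theta(n/\sqrt k)$ for $\sqrt{2+\sqrt2}<c<\sqrt5$, and memory $\Theta(n/k)$ for $c>\sqrt5$. The whole clustering costs the same unless $\sqrt{2+\sqrt2}<c<2$ and $k<n^{2/3}$. There, merging core points can dominate, which creates a third threshold at $c=2$. The algorithms are randomized and the lower bounds are unconditional. The bounds match except at $c=\sqrt{2+\sqrt2}$, at $c=\sqrt5$, and in the window $1.97<c<2$ with $k<n^{2/3}$.

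## 1 INTRODUCTION

DBSCAN [10] calls a point a *core point* if at least $k=\mathit{minPts}$ data points lie within distance $\varepsilon$ of it. Clusters arise by linking core points at distance at most $\varepsilon$. For high-dimensional data, Okkels, Aumüller, Thomsen, and Zimek [20] gave an approximate algorithm based on locality-sensitive hashing (LSH). Their experiments show that memory is as serious an obstacle as time, since several baselines exceed 100 GB. Their own analysis uses an index with roughly $n(n/k)^{\rho}$ entries, where $\rho$ is the LSH exponent. They suggest combining their approach with sampling.

Sampling raises the hope of not storing the data at all. A random sample of $\tilde O(n/k)$ points meets the neighborhood of every core point.¹ However, it cannot distinguish $k$ neighbors from $k-1$, and it misses the single pair of points that may hold a cluster together. Can an approximation in the radius make up for both defects?

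We answer this question for the *sandwich guarantee* [12]: every exact cluster at radius $\varepsilon$ lies in a reported cluster, and every reported cluster lies in an exact cluster at radius $c\varepsilon$. Both exact clusterings use the same $k$.

**Theorem 1.1 (Informal version of Theorems 4.8 and 5.1).** *Let $c>1$ be constant and $2\le k\le n/4$. With polylogarithmically many passes over $n$ points in high-dimensional Euclidean space, the memory needed by randomized algorithms for $c$-approximate DBSCAN\* is as follows, up to polylogarithmic factors and a factor of the dimension $d$.*

| Approximation factor | Core points | Whole clustering |
|---|---|---|
| $c<\sqrt{2+\sqrt2}\approx1.848$ | $n$ | $n$ |
| $\sqrt{2+\sqrt2}<c\le1.97$ | $n/\sqrt k$ | $n/\sqrt k+\min\{n,(n/k)^2\}$ |
| $1.97<c<2$ | $n/\sqrt k$ | $n/\sqrt k$ if $k\ge n^{2/3}$; $\ n$ if $k\le n^{1/2501}$ |
| $2\le c<\sqrt5\approx2.236$ | $n/\sqrt k$ | $n/\sqrt k$ |
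| $c>\sqrt5$ | $n/k$ | $n/k$ |

*The upper bounds hold in every dimension. The lower bounds hold already for some $d=O(\log n)$.*

Take $k=\sqrt n$ as an example. At $c=1.9$, essentially all of the data must be stored. At $c=2$, memory $n^{3/4}$ is necessary and sufficient. At $c=2.25$ the bound is $n^{1/2}$, and no larger constant improves it.

**Contributions.** The main technical result is the $\tilde O(n/\sqrt k)$ algorithm for core points. It compresses two kinds of sets, the points being classified and the points being counted. A random-walk inequality shows that whenever sampling fails to classify many points, one of the two compressions makes progress. Section 5 gives the lower bounds. The work is theoretical: the hidden constants depend on $c$ and are large, and we report no experiments.

¹ $\tilde O(\cdot)$ hides factors polylogarithmic in $n$.

## 2 RELATED WORK

**Approximate DBSCAN.** The sandwich guarantee is due to Gan and Tao [12], who in [13] relax both the core test and the links between core points. Their grid-based algorithms depend exponentially on $d$. Okkels et al. [20] relax only the core test and build on multi-level LSH [3]. Their output satisfies the sandwich guarantee, so our lower bounds apply to their problem. Our upper bounds relax the links as well, which Remark 5.4 shows to be necessary.

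**Sampling and streaming.** DBSCAN++ [15], SNG-DBSCAN [16], and the algorithm of Esfandiari et al. [9] come with statistical guarantees under assumptions on the data. DenStream [8] summarizes a stream by micro-clusters, without a sandwich guarantee. If all distinct points are far apart, our problem is that of finding the items of frequency at least $k$. Misra and Gries [19] solve this in two passes with $O(n/k)$ counters. Theorem 1.1 says that arbitrary Euclidean data needs essentially no more memory once $c>\sqrt5$. We know of no earlier worst-case bounds of this kind for DBSCAN in high dimensions.

**Range counting.** The core test is a threshold version of approximate range counting in the sense of Arya and Mount [5]. In high dimensions, Kalavas and Psarros [17] give a near-linear-space data structure whose query time depends on the number of points between the two radii. In our algorithm, these points help, because they leave room for sampling error.

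**Techniques.** Splitting a point set into pieces that look random on a sphere is the idea behind data-dependent hashing [4]. Our streaming version uses a variance argument in the style of weak regularity [11]. We also use Ball's Markov type inequality [6] and a variant of Gilbert's method for the distance between convex hulls [14]. Nearly orthogonal vectors were used for streaming lower bounds on extent problems by Agarwal and Sharathkumar [2].

## 3 PRELIMINARIES

### 3.1 Definitions

Let $S$ consist of $n$ points in $\mathbb R^d$, counted with multiplicity. We scale so that $\varepsilon=1$. Write $B(z,r)$ for the closed ball and $N_r(q)=S\cap B(q,r)$. Following [20], two points are *close* at distance at most $1$, *middle* at a distance in $(1,c]$, and *far* otherwise. Let $\mu(q)=|N_c(q)|-|N_1(q)|$ be the number of middle points of $q$.

A point $q\in S$ is *$r$-core* if $|N_r(q)|\ge k$. The *$r$-clusters* of DBSCAN\* [7] are the connected components of the graph that joins $r$-core points at distance at most $r$. All other points are noise.

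**Definition 3.1.** A *$c$-approximate core point set* contains all $1$-core points and only $c$-core points. A *$c$-approximate clustering* is a family of disjoint subsets of $S$ such that every $1$-cluster lies in one of them and each of them lies in a $c$-cluster.

The union of such a family is a $c$-approximate core point set.

### 3.2 The streaming model

The algorithm knows $n$ and $k$ and reads $S$ several times in a fixed, arbitrary order. In the last pass it writes the label of each point when that point is read. A word has $O(\log n)$ bits, and each coordinate fits in a word.

Large subsets of $S$ are kept *implicitly*: the algorithm stores enough to decide membership from the coordinates of a point. In one pass it can count such a set, sum vectors over it, or draw uniform samples from it by reservoir sampling.

### 3.3 Sampling, dimension reduction, and random walks

Fix $\xi=10^{-5}$. For $1\le a\le n$, an *$a$-sample* contains each point independently with probability $\min\{1,C\log n/a\}$, for a large constant $C$. Let $\hat Z$ be the number of sampled points in $Z\subseteq S$, divided by this probability. By Chernoff bounds, with high probability the sample has $\tilde O(n/a)$ points and

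$$\bigl|\hat Z-|Z|\bigr|\le\xi\max\{|Z|,a\}\tag{3.1}$$

for polynomially many sets $Z$ fixed in advance. In particular, the sample meets each of these sets that has more than $\xi a$ points.

Every sample below is drawn afresh, after the sets to which it is applied are determined. We condition on all sampling guarantees, which hold together with probability at least $1-1/n$.

For constants $c>c'>1$, a scaled random sign matrix with $O(\log n)$ rows keeps distances at most $1$ below $1$ and distances above $c$ above $c'$, with high probability [1]. A $c'$-approximate core point set of the image is therefore a $c$-approximate one of $S$. Our conditions on $c$ for core point identification are strict inequalities, so *during that step we assume $d=O(\log n)$*.

**Lemma 3.2 (Ball [6]).** *Consider a bipartite graph in Euclidean space whose edges have length at most $1$. Pick a uniform edge $(q,x)$. Then pick, independently, a uniform neighbor $q'$ of $x$ and a uniform neighbor $x'$ of $q$. Then $E\|x'-q'\|^2\le3$.*

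*Proof.* Up to reversal, $x',q,x,q'$ are distributed as three steps $W_0,\dots,W_3$ of the stationary random walk. Expand a coordinate function $f$ in an orthonormal eigenbasis of the walk, with coefficients $f_i$ and eigenvalues $\lambda_i\in[-1,1]$. Then $E(f(W_0)-f(W_j))^2=2\sum_i f_i^2(1-\lambda_i^j)$. Use $1-\lambda^3\le3(1-\lambda)$ and sum over the coordinates. □

## 4 PROPOSED ALGORITHM

Throughout this section, $c>\sqrt{2+\sqrt2}$. Sections 4.1 and 4.2 introduce the summary that the algorithm stores. Section 4.3 identifies the core points, Section 4.4 merges them, and Section 4.5 gives the analysis.

### 4.1 Building shells

Fix a constant $0<\eta\le0.01$ so small that

$$(1+u)^2+u^2\le c^2-\eta\tag{4.1}$$

holds for all $u\ge0$ with $u^2\le\frac12+\eta$. If $c>\sqrt5$, we require this for all $u^2\le1+\eta$.

**Definition 4.1.** A nonempty set $Y\subseteq S$ is a *shell* with center $z$ and radius $u\le2$ if

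1. $u^2-\eta\le\|y-z\|^2\le u^2$ for all $y\in Y$, and
2. for every $w\in B(z,3)$, all but an $\eta$ fraction of the $y\in Y$ satisfy $\bigl|\|w-y\|^2-\|w-z\|^2-u^2\bigr|\le\eta$.

The shell is *tight* if (4.1) holds, and *loose* otherwise.

**Lemma 4.2.** *Let $d=O(\log n)$ and let $X\subseteq S\cap B(o,r)$ be an implicit set, with $r\le1$. A deterministic algorithm with $O(\log n)$ passes and $\tilde O(1)$ words partitions $X$ into $O(\log n)$ implicit shells, each with $u^2\le r^2+\eta$.*

*Proof.* Put $J=\lceil8/\eta\rceil$ and $\gamma=\eta^3/(288J)$. We describe a phase of $O(1)$ passes that places a quarter of $X$ in $O(1)$ shells. Repeating it on the remaining points gives the partition.

Start with $X$ as the only open cell and perform $\lceil4/\gamma\rceil$ steps. In each step, compute the centroid and the covariance matrix $\Sigma$ of every open cell. If $\|\Sigma\|\le\gamma$, close the cell. Otherwise take a unit vector $v$ with $v^\top\Sigma v>\gamma$, and cut the cell into open cells by slabs of width $\sqrt\gamma$ orthogonal to $v$. This creates $O(1)$ cells in total.

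Consider the sum of squared distances from the points to the centroids of their cells. Initially it is at most $|X|$. Inside a slab the variance along $v$ is at most $\gamma/4$, and cutting does not increase the contribution of any other direction. Thus cutting a cell $Z$ lowers the sum by at least $\frac34\gamma|Z|$. It follows that some step cuts at most half of the points, so at least half end in closed cells.²

Let $Z$ be a closed cell with centroid $z$. Split it according to which of $J$ equal subintervals of $[0,4]$ contains $\|y-z\|^2$. Output the parts $Y$ with $|Y|\ge|Z|/(2J)$, taking $u^2$ to be the upper end of the interval. These parts contain at least half of $Z$ and satisfy property 1. Moreover,

$$\|w-y\|^2-\|w-z\|^2-u^2=\bigl(\|y-z\|^2-u^2\bigr)-2\langle w-z,y-z\rangle .$$

The first term has absolute value at most $\eta/2$. For $w\in B(z,3)$, the inner product has mean square at most $18J\gamma$ over $Y$. It therefore exceeds $\eta/4$ in absolute value on at most a $288J\gamma/\eta^2=\eta$ fraction of $Y$. This is property 2. Applying it to $w=o$ gives $u^2\le r^2+\eta$. □

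² The sums are computed exactly. Only $v$ needs rounding, and the argument tolerates the resulting loss, for instance $\frac23$ in place of $\frac34$.

### 4.2 Motivation for shells

For the purpose of counting, a tight shell behaves almost like a single point.

**Lemma 4.3.** *Let $Y$ be a tight shell and $w\in\mathbb R^d$.*

- *(a) If $\|w-z\|\le c-u$, no point of $Y$ is far from $w$.*
- *(b) If $\|w-z\|>1+u$, no point of $Y$ is close to $w$.*
- *(c) Otherwise, at least a $1-\eta$ fraction of $Y$ is middle for $w$.*

*Proof.* Parts (a) and (b) follow from the triangle inequality. In case (c), $w\in B(z,3)$ and

$$1+\eta<c^2/2\le(c-u)^2+u^2<\|w-z\|^2+u^2\le c^2-\eta .$$

Now apply property 2. □

In cases (a) and (b), we can count all or none of $Y$ as neighbors of $w$. In case (c), the middle points absorb a sampling error proportional to $|Y|$.

For $c>\sqrt5$, Lemma 4.2 splits every subset of a unit ball into tight shells. For smaller $c$ we also need two properties of loose shells.

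**Lemma 4.4.** *Let $Y$ be a loose shell with $u^2\le1+\eta$.*

- *(a) Every $q\in Y$ has $\mu(q)\ge(1-\eta)|Y|$.*
- *(b) A point outside $B(z,1/\sqrt2)$ is close to at most an $\eta$ fraction of $Y$.*

*Proof.* Since $Y$ is loose, $u^2>\frac12+\eta$. For $q\in Y$, all but an $\eta$ fraction of $Y$ has squared distance from $q$ between $2u^2-2\eta>1$ and $2u^2+\eta<c^2$. This proves (a). If $\|w-z\|^2>\frac12$, then $\|w-z\|^2+u^2-\eta>1$. So (b) follows from property 2 when $w\in B(z,3)$, and from the triangle inequality otherwise. □

The ball in (b) is small enough that its contents split into tight shells. Thus, when a group of points is too spread out to compress, we can compress its common neighbors instead.

### 4.3 Core point identification

The algorithm maintains the implicit set $A$ of undecided points. It begins with a $k$-sample. A point $q$ is rejected if the estimate of $|N_1(q)|$ is below $3k/4$, and accepted if the estimate is above $3k/2$. By (3.1) these decisions are correct, and afterwards

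$$k/2\le|N_1(q)|\le2k\qquad\text{for all }q\in A.\tag{4.2}$$

The two tests below compute bounds $U\ge|N_1(q)|$ and $L\le|N_c(q)|$. They accept $q$ if $L\ge k$, and otherwise reject it if $U<k$. In particular, *$q$ is decided whenever $U\le L$*.

**The shell test.** Let $Y\subseteq A$ be a tight shell. Define its *interior* and its *ring* by

$$I=S\cap B(z,c-u),\qquad O=\{x\in S: c-u<\|x-z\|\le1+u\}.$$

Count both sets and draw $\Theta(\log n)$ independent uniform points of $O$. For $q\in Y$, let $f_1$ and $f_c$ be the fractions of $O$ within distance $1$ and $c$ of $q$. The sample gives estimates $\hat f_1,\hat f_c$ with error at most $1/8$. Put

$$U=|I|+(\hat f_1+\tfrac18)|O|,\qquad L=|I|+(\hat f_c-\tfrac18)|O|.$$

If $O$ is empty, put $U=L=|I|$.

**The global test.** This test is used only for $c\le\sqrt5$. Put $t=\sqrt k$. The algorithm maintains a collection $\mathcal Y$ of disjoint tight shells, together with their exact sizes. The points in none of these shells form the set $F$ of *free* points. Let $\deg(q)=|N_1(q)\cap F|$.

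For a point $q$, let $H$ be the union of the shells in $\mathcal Y$ with $\|q-z\|\le c-u$. Then $H\subseteq N_c(q)$, and $|H|$ is known. Define

$$Z_1=N_1(q)\setminus H,\qquad Z_2=H\setminus N_1(q),\qquad Z_3=N_c(q)\setminus H .$$

Estimate these sets with one $t$-sample shared by all $q$. With $e_i=2\xi\max\{\hat Z_i,t\}$, put

$$U=|H|+(\hat Z_1+e_1)-(\hat Z_2-e_2),\qquad L=|H|+\hat Z_3-e_3 .$$

The same sample estimates $\deg(q)$ and splits $A$ into $O(\log n)$ *classes*. The *low class* has estimates below $1.5t$, so its points have $\deg(q)\le2t$. For $\ell=t,2t,4t,\dots$, *class $\ell$* has estimates in $[1.5\ell,3\ell)$, so its points have $\ell\le\deg(q)\le4\ell$.

**Algorithm 1: core point identification for $c\le\sqrt5$.** Apply the initial filter, set $\mathcal Y=\emptyset$, and repeat the following round.

1. Apply the global test to every point of $A$.
2. If $|A|\le C_1(n/\sqrt k)\log^2n$, for a large constant $C_1$, store $A$, decide its points by exact counting, and stop.
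3. Let $Q$ be the largest class of $A$. Draw a $t$-sample of *pivots* from $S$.
4. For every pivot $x$, partition $Q_x=Q\cap B(x,1)$ into shells. Apply the shell test to each tight one.
5. List the balls $B(z,1/\sqrt2)$ of all loose shells from step 4. Assign each free point to the first listed ball containing it, if any. Partition the points assigned to each ball into shells and add these to $\mathcal Y$.

The shells added in step 5 are tight by Lemma 4.2. All partitions within a step run in parallel.

**Algorithm 2: core point identification for $c>\sqrt5$.** Apply the initial filter. While $A\ne\emptyset$, set $Q=A$, draw a $k$-sample of pivots, and perform step 4 above.

### 4.4 Merging core points

Let $CP$ be the implicit set of accepted points. Merging uses the original coordinates and a new $k$-sample of pivots. Points outside $CP$ are labeled as noise.

**Algorithm 3: merging for $c\ge2$.** Count $|N_c(x)|$ for every pivot $x$ and keep the $c$-core pivots in a union-find structure. For each $q\in CP$, unite all kept pivots within distance $c$ of $q$. Label $q$ by their final component, or as noise if there are none.

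**Algorithm 4: merging for $c<2$.**

1. Assign each point of $CP$ to its first close pivot. If there is none, label it as noise.
2. Split the points assigned to each pivot into at most two nonempty *parts*: those within distance $c$ of the first such point, and the rest.
3. Fix a constant $T$ with $(1+5/\sqrt T)^2+2\le c^2$. For every pair of parts $X,Y$, put $w_0=0$. For $j=1,\dots,T$, use a pass to find $x_j\in X$ minimizing $\langle w_{j-1},x\rangle$ and $y_j\in Y$ maximizing $\langle w_{j-1},y\rangle$. Set $w_j=w_{j-1}+x_j-y_j$.
4. Unite $X$ and $Y$ if $\|x_i-y_j\|\le c$ for some $i,j\le T$. Label each point by the component of its part.

### 4.5 Analysis of the algorithm

#### 4.5.1 Correctness guarantee

Call $q$ *good* in a tight shell if at least half of the shell's ring is middle for $q$. This includes the case of an empty ring. Call $q$ *easy* if $\mu(q)\ge\max\{\deg(q),t\}/1000$.

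**Lemma 4.5.** *The shell test makes only correct decisions and decides every good point. At least a $1-2\eta$ fraction of a tight shell is good.*

*Proof.* Parts (a) and (b) of Lemma 4.3 give $|N_1(q)|\le|I|+f_1|O|\le U$ and $|N_c(q)|\ge|I|+f_c|O|\ge L$. If $f_c-f_1\ge\frac12$, then $\hat f_c-\hat f_1\ge\frac14$, so $U\le L$. By part (c), at most an $\eta$ fraction of the pairs in $Y\times O$ are not middle. Markov's inequality gives the last claim. □

**Lemma 4.6.** *The global test makes only correct decisions and decides every easy point.*

*Proof.* We have $|N_1(q)|=|H|+|Z_1|-|Z_2|$ and $|N_c(q)|=|H|+|Z_3|$. Put $m_i=\max\{|Z_i|,t\}$. By (3.1),

$$\bigl|\hat Z_i-|Z_i|\bigr|\le\xi m_i\le e_i\le4\xi m_i .$$

Hence $U$ and $L$ are valid bounds, and $L-U\ge\mu(q)-5\xi(m_1+m_2+m_3)$.

By Lemma 4.3, a shell of $\mathcal Y$ that is not part of $H$ contains no more close points than middle points of $q$. Thus $|Z_1|\le\mu(q)+\deg(q)$. Also $|Z_2|\le\mu(q)$ and $|Z_3|\le|Z_1|+\mu(q)$. For an easy point,

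$$m_1+m_2+m_3\le4\mu(q)+2\deg(q)+3t\le5004\,\mu(q),$$

so $L\ge U$. □

**Lemma 4.7.** *Given a $c$-approximate core point set, Algorithms 3 and 4 return a $c$-approximate clustering in their respective ranges of $c$.*

*Proof.* Every $1$-core point has a close pivot.

Consider Algorithm 3. Let $q$ be $1$-core and let $x$ be a close pivot. Then $N_1(q)\subseteq N_2(x)$, so $x$ is kept. Every $1$-core point close to $q$ is within distance $2\le c$ of $x$ and receives the label of $q$. Conversely, points with equal labels are joined through $c$-core points by steps of length at most $c$.

Consider Algorithm 4. The three squared distances among three points of a unit ball sum to at most $9$. Since $c>\sqrt3$, three such points cannot be pairwise far. So the second part of each pivot has diameter at most $c$, and the first is connected through its first point. Each part therefore lies in a $c$-cluster, and step 4 preserves this property.

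It remains to show that parts $X,Y$ containing a close pair $x^*,y^*$ are united. In this case all distances between $X$ and $Y$ are at most $5$, and

$$\langle w_j,x_{j+1}-y_{j+1}\rangle\le\langle w_j,x^*-y^*\rangle\le\|w_j\|.$$

Hence $\|w_{j+1}\|^2\le(\|w_j\|+1)^2+24$, and induction gives $\|w_j\|\le j+5\sqrt j$. Each of the lists $(x_i)$ and $(y_j)$ lies in a unit ball, so its mean squared distance to its centroid is at most $1$. Therefore

$$\frac1{T^2}\sum_{i,j}\|x_i-y_j\|^2\le\frac{\|w_T\|^2}{T^2}+2\le c^2,$$

and step 4 unites the two parts. □

#### 4.5.2 Memory analysis

**Theorem 4.8 (Upper bounds).** *Let $c>\sqrt{2+\sqrt2}$ be constant. Put $M=n/k$ if $c>\sqrt5$, and $M=n/\sqrt k$ otherwise. With probability at least $1-1/n$ and $O(\log^4n)$ passes, one can compute*

- *a $c$-approximate core point set in $\tilde O(dM)$ words;*
- *a $c$-approximate clustering in $\tilde O(dM)$ words if $c\ge2$;*
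- *a $c$-approximate clustering in $\tilde O\bigl(d\,(M+\min\{n,(n/k)^2\})\bigr)$ words if $c<2$.*

The main task is to bound the number of rounds.

**Lemma 4.9 (Progress).** *In every round that does not stop, a constant fraction of $Q$ is decided or has its value $\deg(q)\ge t$ multiplied by at most $79/80$. In Algorithm 2, a constant fraction is decided.*

*Proof.* The partition in Lemma 4.2 is deterministic. So the shells of $Q_x$ are defined for every $x\in S$ before the pivots are drawn. An *edge* is a pair $(q,x)$ with $q\in Q_x$. We call it *tight* or *loose* according to the shell of $Q_x$ containing $q$, and *good* if it is tight and $q$ is good in that shell.

By Lemma 4.5, at least $98\%$ of the tight edges at each $x$ are good. A point $q$ is decided as soon as one of its good edges leads to a pivot.

We use the following averaging fact.

(∗) Suppose each $q\in Q$ has between $\ell$ and $4\ell$ edges, and a function from edges to $[0,1]$ has mean at least $\delta$. Then for at least $\delta|Q|/8$ points $q$, its mean over the edges of $q$ is at least $\delta/2$.

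Indeed, these points carry at least a $\delta/2$ fraction of the edges, and each carries at most a $4/|Q|$ fraction.

*Algorithm 2.* All edges are tight. By (4.2), we may apply (∗) with $\ell=k/2$. A constant fraction of $Q$ then has at least $k/10$ good edges, and the $k$-sample meets one of these for each such point.

*Algorithm 1, low class.* After step 1, no point of $Q$ is easy, so $\mu(q)<t/500$ on $Q$. By Lemma 4.4(a), every loose shell has at most $t$ points. There are thus $O(nt\log n)$ loose edges. Since step 2 did not stop, the total number of edges is at least

$$|Q|\,k/2=\Omega(C_1\,nt\log n).$$

For large $C_1$, at least half of the edges are tight, and at least $49\%$ are good. By (∗), a constant fraction of $Q$ has at least $k/10$ good edges. These points are decided.

*Algorithm 1, class $\ell$.* Now keep only the edges $(q,x)$ with $x\in F$. We regard $Q$ and $F$ as separate sides of a bipartite graph. Every $q\in Q$ has between $\ell$ and $4\ell$ edges. Draw $x',q,x,q'$ as in Lemma 3.2. By Markov's inequality,

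$$\Pr(\|x'-q'\|\le c)\ge1-3/c^2>0.12 .$$

If $\|x'-q'\|\le c$, one of the following events occurs:

- $E_1$: the edge $(q',x)$ is tight.
- $E_2$: $x'$ lies in the ball $B(z,1/\sqrt2)$ of a loose shell of $Q_x$.
- $E_3$: $x'$ is middle for $q'$.
- $E_4$: $x'$ is close to $q'$, but neither $E_1$ nor $E_2$ occurs.

Given $q$, $x$, and $q'$, the point $x'$ is uniform on at least $\ell$ points. Since $q'$ is not easy, $\mu(q')<4\ell/1000$. Hence $\Pr(E_3)\le0.004$. Given $x$ and $x'$, the point $q'$ is uniform in $Q_x$, so Lemma 4.4(b) gives $\Pr(E_4)\le\eta\le0.01$. Therefore $E_1$ or $E_2$ has probability at least $0.05$.

Suppose $\Pr(E_1)\ge0.05$. The edge $(q',x)$ is uniform, so at least $4\%$ of all edges are good. By (∗), a constant fraction of $Q$ has at least $\ell/50\ge t/50$ good edges. These points are decided.

Suppose $\Pr(E_2)\ge0.05$. Let $\varphi(q,x)$ be the fraction of the free close points of $q$ that lie in the balls of the loose shells of $Q_x$. The mean of $\varphi$ over the edges is $\Pr(E_2)$. By (∗), a constant fraction of $Q$ has mean at least $1/40$. Each such $q$ has at least $\ell/80\ge t/80$ edges with $\varphi(q,x)\ge1/80$, and one of them leads to a pivot. Step 5 then removes at least a $1/80$ fraction of $N_1(q)\cap F$ from $F$. □

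*Proof of Theorem 4.8.* Correctness follows from Lemmas 4.5–4.7. By Lemma 4.9, Algorithm 2 ends after $O(\log n)$ rounds. For Algorithm 1, consider

$$\Phi=\sum_{q\in A}\bigl(1+\ln(1+\deg(q))\bigr).$$

This quantity never increases, and at step 3 it is $O(|A|\log n)=O(|Q|\log^2n)$. By Lemma 4.9, the round lowers it by $\Omega(|Q|)$. Hence there are $O(\log^3n)$ rounds, each with $O(\log n)$ passes.

A round stores $\tilde O(M)$ sample points and $\tilde O(1)$ further words per pivot. We keep this information for all rounds. Membership in every implicit set can then be decided by replaying the rounds on the given point. The projection matrix takes $O(d\log n)$ words.

Merging takes $O(1)$ passes. Algorithm 3 stores $\tilde O(n/k)$ points and Algorithm 4 stores $\tilde O((n/k)^2)$. If $c<2$ and $(n/k)^2>n$, we store the input instead. □

## 5 LOWER BOUNDS

**Theorem 5.1 (Lower bounds).** *For every constant $c>1$ there is a dimension $d=O(\log n)$ for which the following holds. Let $2\le k\le n/4$, and let an algorithm use $p$ passes and $s$ bits and succeed with probability at least $2/3$. If it computes a $c$-approximate core point set, then*

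1. *$ps=\Omega(n/k)$;*
2. *$ps=\Omega(n/\sqrt k)$ if $c<\sqrt5$;*
3. *$ps=\Omega(n)$ if $c<\sqrt{2+\sqrt2}$.*

*If it computes a $c$-approximate clustering, then in addition*

4. *$ps=\Omega(\min\{n,(n/k)^2\})$ if $c\le1.97$;*
5. *$ps=\Omega(\min\{n,(n/k)^{1+1/2500}\})$ if $c<2$.*

We reduce from set disjointness. Alice holds $a\in\{0,1\}^N$, Bob holds $b\in\{0,1\}^N$, and they must decide whether $a_i=b_i=1$ for some $i$. This takes $\Omega(N)$ bits of randomized communication [18]. If each player supplies a part of the stream, they can simulate the algorithm with $2ps$ bits, and Alice learns the labels of her points. Both pad their parts to fixed lengths with isolated points.

Each construction draws from a fixed set of polynomially many locations. The distances that must be close are at most $1$, and those that must be far exceed a constant $c'>c$. A fixed projection as in Section 3.3, followed by rounding, preserves both properties with $O(\log n)$ coordinates of $O(\log n)$ bits. We may therefore use as many orthonormal vectors as we need.

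### 5.1 Core point identification

*Proof of parts 1–3.* For part 1, take pairwise far locations $(i,j)$ with $i\le\lfloor n/k\rfloor$ and $j\in\{0,1,2\}$. Alice puts $k-1$ points at $(i,a_i)$, and Bob puts one at $(i,2-b_i)$. Some point of Alice is accepted exactly when the inputs intersect.

For parts 2 and 3, use $\lfloor n/(2k)\rfloor$ gadgets placed far apart. Each encodes $m$ input positions, using orthonormal vectors $e_{i,j}$ with $i\le m$ and $j\in\{0,1,2\}$. Alice inserts $k-1-m$ copies of the origin and the $m$ *probes* $u\,e_{i,a_i}$. For each $i$, Bob inserts $w$ copies of $(1+u)\,e_{i,2-b_i}$. The parameters are

$$\text{part 2: } u=1,\ m=w=\lfloor\sqrt k\rfloor;\qquad\text{part 3: } u=1/\sqrt2,\ m=k-1,\ w=1 .$$

A gadget has at most $2k$ points. Unless $a_i=b_i=1$, probe $i$ is at distance $\sqrt{u^2+(1+u)^2}>c$ from all of Bob's points in the gadget. It then has at most $k-1$ points within distance $c$ and must be rejected.

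If $a_i=b_i=1$, probe $i$ has $k$ close points and must be accepted. In part 2 these are the copies of the origin, the probe itself, and $w$ points of Bob. In part 3 they are all probes and one point of Bob. Thus $ps=\Omega(mn/k)$. □

### 5.2 Merging core points

A *bridge system* of order $h$ and gap $c'$ consists of at most $h$ *anchors* $\alpha_i$, at most $h$ anchors $\beta_j$, and a set $E$ of index pairs. For every $e=(i,j)\in E$, it has a path $\alpha_i,x_e,y_e,\beta_j$ with steps of length at most $1$. The points $\alpha_i,x_e$ form the left side and the points $\beta_j,y_e$ the right side. Apart from the pairs $x_e,y_e$, points on different sides must be at distance at least $c'$.

**Lemma 5.2.** *For every $h$ there is a bridge system of order $h$ and gap $1.971$ with $|E|=h^2$.*

*Proof.* Take orthonormal vectors $u_i,v_j$, and let $\lambda=1/\sqrt2$, $\sigma=0.9$, $\tau=0.435$. Put

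$$\alpha_i=(\lambda+\sigma+\tau)u_i,\qquad x_{ij}=(\lambda+\sigma)u_i+\sigma v_j,$$

$$\beta_j=(\lambda+\sigma+\tau)v_j,\qquad y_{ij}=\sigma u_i+(\lambda+\sigma)v_j .$$

The squared step lengths are $\sigma^2+\tau^2<1$ and $2\lambda^2=1$. Among the other pairs on different sides, the nearest ones share an index. Their squared distances are $(\lambda+\sigma)^2+\sigma^2+\lambda^2$ and $(\lambda+\sigma)^2+(\lambda+\tau)^2$. Both exceed $3.887>1.971^2$. □

**Lemma 5.3.** *For every constant $c'\in[1.99,2)$ and all large $h$, there is a bridge system of order $h$ and gap $c'$ with $|E|\ge h^{1+1/2500}$.*

*Proof.* Let $R=10^4$. Let $D$ be the largest integer such that $h_0=\lceil(R/3)^De^{D/200}\rceil\le h$. Then $h_0=\Theta(h)$ and $g:=h_0(3/R)^D=\Theta(e^{D/200})$. Draw $h_0$ anchors for each side, independently and uniformly from a ball of radius $R$ in $\mathbb R^D$.

Call $e=(i,j)$ a *candidate* if $1.5c'\le\|\alpha_i-\beta_j\|\le3$. Put $x_e=(2\alpha_i+\beta_j)/3$ and $y_e=(\alpha_i+2\beta_j)/3$. The distance requirements within this path hold. The expected number of candidates is at most $h_0g$ and, for large $D$, at least

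$$h_0g\,(1-3/R)^D\bigl(1-(c'/2)^D\bigr)\ge h_0g\,e^{-D/1000}.$$

Discard a candidate $e=(i,j)$ in each of the following situations.

(i) Some $\alpha_{i'}$ with $i'\ne i$ is within distance $2$ of $y_e$ or $\beta_j$, or some $\beta_{j'}$ with $j'\ne j$ is within distance $2$ of $x_e$. Given the anchors of $e$, this has probability at most $3g(2/3)^D$.

(ii) A candidate $e'$ sharing no anchor with $e$ has $\|x_e-y_{e'}\|\le2$. The map $(\alpha,\beta)\mapsto(\beta-\alpha,(\alpha+2\beta)/3)$ preserves volume. So the conditional probability is at most $h_0^2(3/R)^D(2/R)^D=g^2(2/3)^D$.

(iii) A candidate $e'$ sharing exactly one anchor with $e$ has $\|x_e-y_{e'}\|\le2$. The distances of these two points from the shared anchor lie in $[0.995,1]$ and $[1.99,2]$. Hence the angle there has cosine at least $0.23$. Such directions form at most an $e^{-0.23^2D/2}\le e^{-D/40}$ fraction of the sphere, so the conditional probability is at most $2ge^{-D/40}$.

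All three probabilities are $o(e^{-D/1000})$. Thus some outcome leaves $\Omega(h\,e^{D/250})$ candidates. These candidates and their anchors form a bridge system. Since $\ln h\le8.2D$ for large $h$, it has the claimed size. □

*Proof of parts 4 and 5.* Take a bridge system of order $h=\lfloor n/(4k)\rfloor$ and gap larger than $c$. If $h$ is bounded by a constant, part 1 already gives the claim. Use $N=\min\{|E|,\lfloor n/4\rfloor\}$ of its paths as input positions. Alice inserts $k$ copies of every anchor and the points $x_e$ with $a_e=1$. Bob inserts the points $y_e$ with $b_e=1$. All these points are $1$-core.

If $a_e=b_e=1$, the two anchors of $e$ lie in the same $1$-cluster. If the inputs are disjoint, no $c$-cluster meets both sides. Alice can tell these cases apart from the labels of the anchors. □

For the third row of Theorem 1.1, note that $(n/k)^2\le n/\sqrt k$ when $k\ge n^{2/3}$, and $(n/k)^{1+1/2500}\ge n$ when $k\le n^{1/2501}$.

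**Remark 5.4.** The definition in [20] links the accepted points exactly when they are at distance at most $\varepsilon$. That variant needs $ps=\Omega(n)$ for every constant $c$ and $2\le k\le n/4$. To see this, take orthonormal vectors $f,e_1,e_2,\dots$, the anchors $-f/2$ and $3f/2$, and the points $x_i=e_i/2$ and $y_i=e_i/2+f$. Except for the pairs $x_i,y_i$, the two sides are at distance at least $\sqrt{1.5}$. In the reduction above, all points other than the padding are $1$-core, so the output is the exact clustering. It reveals whether the inputs intersect.

## 6 CONCLUSION

In multi-pass streams, the memory needed for high-dimensional DBSCAN\* with an exact density threshold changes abruptly at $c=\sqrt{2+\sqrt2}$, $c=2$, and $c=\sqrt5$. For $2\le k\le n/4$, a large density threshold saves no memory below the first value. Above the last, clustering needs essentially the same memory as finding frequent items.

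We have not settled the two endpoints $c=\sqrt{2+\sqrt2}$ and $c=\sqrt5$, nor the cost of merging when $1.97<c<2$ and $n^{1/2501}<k<n^{2/3}$. It also remains open whether constantly many passes achieve all of these memory bounds, and whether they can be combined with the running times of LSH-based algorithms such as [20].
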